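# Asymptotic normality of a semi-supervised inverse probability weighting estimator: A corrected statement and a short proof

Claude

*Autonomous unpublished manuscript*

Su, Zhang and Zhou (2024) state a central limit theorem for an inverse probability weighted single-index estimator of a mean, with labels missing at random and a labelling probability that tends to zero. The theorem is false as printed: under a misspecified propensity score, the error in the index can change the limiting variance or the rate. We give a short, self-contained proof of a corrected version that keeps their undersmoothing and index-error rates and allows the dimension to diverge. We assume boundedness and nondegeneracy conditions, a logarithmic number of labels per bandwidth, a Lipschitz link and index densities of bounded variation. The estimator is then asymptotically normal after an explicit bias is subtracted. If the variation bound also holds at nearby indices, their conclusion follows whenever the propensity model is correct or the index error is of smaller order than the standard error. Examples show that neither the link condition nor the condition on nearby indices can be deleted.

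**KEYWORDS**
Gaussian comparison, inverse probability weighting, missing at random, semi-supervised learning, single index model

## 1 | INTRODUCTION

Semi-supervised inference combines a small labelled sample with a much larger unlabelled one. For the mean $\theta_0=\mathbb E(Y)$, Zhang et al. (2019) treated labels missing completely at random. Kallus and Mao (2020) and Zhang et al. (2023) developed doubly robust methods in which the labelling probability depends on the covariates and its average $\pi_M^*$ vanishes as the sample size $M$ grows.

Kernel imputation of a mean goes back at least to Cheng (1994), and Hu et al. (2010) combined it with dimension reduction. Hahn and Ridder (2013) and Mammen et al. (2016) showed how an estimated regressor can contribute to an influence function. Chakrabortty et al. (2019) studied smoothing along a high-dimensional estimated index. Recent limit theorems with an index of fixed dimension include those of Ding et al. (2025) for kernel matching and Xu and Tan (2026) for semi-supervised two-sample functionals.

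Su et al. (2024), hereafter SZZ, allow both a vanishing labelling probability and a diverging dimension. Their estimator $\hat\theta$ averages a weighted Nadaraya–Watson fit along an estimated index. Their Theorem 3.1 asserts that

$$
(M\pi_M^*)^{1/2}(\hat\theta-\theta_0)=O_p(1),\qquad (M/V_M)^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,1) \tag{1.1}
$$

under a correct single index model, whether or not the propensity score (PS) is correctly specified. The variance $V_M$ is defined in Section 3.

This paper makes two contributions. First, it shows that the printed assumptions imply neither assertion in (1.1), so no proof of the literal statement exists. Second, it proves a corrected theorem. Under the regularity conditions of Section 3, this recovers (1.1) for a correct PS over the whole range of index errors allowed by SZZ, and supplies the missing term for an incorrect PS. Remark 3.1 lists the changes to the hypotheses.

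SZZ proceed through an exponential error bound for a weighted density estimator and then an influence function expansion. Our argument needs no expansion in the nuisance parameters and no U-statistic theory, and its only exponential bound is for binomial counts. We know of no other proof for this estimator. The comparison is with the route described in the main text of SZZ, as we have not seen their supporting information.

Two ideas are borrowed. The view of imputation as a weighted sum of outcomes, with weights that estimate a density ratio, follows Lin and Han (2022). Lemma 3.1 is a form of the vector contraction argument of Bartlett and Mendelson (2002) and Maurer (2016). The simplification comes from applying that argument directly to the imputation weights.

Section 2 defines the estimator, Section 3 states the results, Section 4 gives the counterexamples and Section 5 concludes. The proofs follow the references, as supporting information.

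## 2 | METHODOLOGY

### 2.1 | Notation

We observe independent copies $Z_1,\dots,Z_M$ of $Z=(D,DY,X)$, where $X\in\mathbb R^p$, $D\in\{0,1\}$, and $D$ is independent of $Y$ given $X$. Throughout,

$$
\mathbb E(Y\mid X)=g(S),\qquad S=X'\beta,\qquad \varepsilon=Y-g(S).
$$

Let $\pi_M(x)=\mathbb P(D=1\mid X=x)$ and $\pi_M^*=\mathbb E\pi_M(X)$. We suppose that $\pi_M^*\to0$ and that the expected number of labels $n=M\pi_M^*$ tends to infinity. For a working PS $\pi_M^{\rm w}$, put

$$
\rho=\pi_M/\pi_M^{\rm w},\qquad w_t(v)=\mathbb E\{\rho(X)\mid X't=v\},\qquad w=w_\beta .
$$

A correct PS means $\rho\equiv1$.

Write $P$ for the law of $X$, $f_t$ for the density of $X't$ when it exists, and $f=f_\beta$. The letter $x$ denotes a point in the support of $P$, and $s=x'\beta$. The dimension and the distribution may depend on $M$. The positive constants $c,C$ do not, but may change between occurrences. Inequalities are asserted for large $M$.

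### 2.2 | Estimation via weighted kernel imputation

Independently of the data, split $\{1,\dots,M\}$ into a fixed number $J\ge2$ of folds $\mathcal I_k$ whose sizes differ by at most one. From the observations outside $\mathcal I_k$, obtain estimates $\hat\beta_k$ of $\beta$ and $\hat\pi_{kj}$ of $\pi_M^{\rm w}(X_j)$, $j\notin\mathcal I_k$. With $K_h(u)=K(u/h)/h$, the estimator of SZZ is

$$
\hat\theta=\frac1J\sum_{k=1}^J\frac1{|\mathcal I_k|}\sum_{i\in\mathcal I_k}\hat g_k(X_i),\qquad
\hat g_k(x)=\frac{\sum_{j\notin\mathcal I_k}D_j\hat\pi_{kj}^{-1}K_h\{(X_j-x)'\hat\beta_k\}Y_j}{\sum_{j\notin\mathcal I_k}D_j\hat\pi_{kj}^{-1}K_h\{(X_j-x)'\hat\beta_k\}} . \tag{2.1}
$$

The same outcomes enter $\hat\beta_k$ and the kernel sums. Cross-fitting does not remove this dependence, which is the main difficulty.

## 3 | THEORETICAL PROPERTIES

Let $b_M,r_M\ge0$ be deterministic and let $\mathcal T=\{t:\|t-\beta\|_1\le b_M\}$.

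**Assumption 1.** $K$ is a symmetric probability density with finite second moment and a bounded, integrable derivative $\dot K$. For some $L>0$ and some bounded, integrable $\varphi$, we have $|\dot K(u)-\dot K(v)|\le\varphi(u)|u-v|$ whenever $|u-v|\le L$.

**Assumption 2.** $\|X\|_\infty\le C$, $\mathbb EY^4\le C$ and $\mathbb E\varepsilon^2\ge c$. The support $\mathcal S$ of $S$ is an interval on which $c\le f\le C$. The functions $\rho$ and $\pi_M/\pi_M^*$ take values in $[c,C]$.

**Assumption 3.** $g$ is $C$-Lipschitz on $\mathcal S$. The functions $f$ and $wf$, extended by zero, have total variation at most $C$.

**Assumption 4.** The $\hat\pi_{kj}$ depend only on $\{(D_i,X_i):i\notin\mathcal I_k\}$. With probability tending to one, every $\hat\beta_k$ lies in $\mathcal T$ and $\max_{k,j}|\pi_M^{\rm w}(X_j)/\hat\pi_{kj}-1|\le Cr_M$.

**Assumption 5.** $nh^4\to0$, $b_M\sqrt{\log(2p)}=o(h)$, $r_M=O(h)$ and $nh\ge C_0\log n$. Here $C_0$ is a sufficiently large constant determined by Assumptions 1 and 2.

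**Assumption 6.** For every $t\in\mathcal T$, the density $f_t$ exists, and $f_t$ and $w_tf_t$ have total variation at most $C$ on $\mathbb R$.

Assumption 4 covers the leave-one-out logistic fits of SZZ, which have bounded features and $\ell_1$ error at most $r_M$. Those fits use no outcomes, and $\log\operatorname{expit}$ is 1-Lipschitz.

Assumption 6 is used only to evaluate the bias. It holds if some coordinate with $|\beta_l|\ge c$ has, given the others, a conditional density of variation at most $C$, and $\rho$ is $C$-Lipschitz in that coordinate. Indeed, $f_t$ and $w_tf_t$ are then mixtures of functions of uniformly bounded variation.

*Remark 3.1.* The kernel conditions and the rates $nh^4\to0$ and $b_M\sqrt{\log p}=o(h)$, with $p\ge2$, are those of SZZ. The other hypotheses compare as follows.

- **Weakened.** A fourth moment replaces sub-Gaussianity, and $r_M=O(h)$ replaces $r_M\sqrt{\log p}=o(h)$. We need no derivatives of $f$, no condition on $\mathbb E(X\mid S)$ and no separate Lindeberg condition.
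- **Made explicit.** We take the support to be an interval and the folds to be balanced. We require $\pi_M\asymp\pi_M^*$, which their logistic model gives when its linear predictor is bounded. We require $\mathbb E\varepsilon^2\ge c$, which gives the variance scale used in their tail condition. We also require regularity of $wf$, on which the $h^2$ term of their Lemma 3.1 relies.
- **Added.** The Lipschitz link and Assumption 6 are additions; see Examples 4.2 and 4.3. So is the size of $C_0$, although that requirement follows from their rate conditions whenever $p\to\infty$ or $b_M\ge n^{-1/2}$; see also Remark 4.1.

The first lemma handles all the dependence on $\hat\beta_k$.

**Lemma 3.1.** *Let $F_1,\dots,F_N$ be independent, integrable random functions on $\mathcal T$. Suppose that*

$$
|F_j(t)-F_j(\tilde t)|\le\int|z'(t-\tilde t)|\,\nu_j(dz)\qquad(t,\tilde t\in\mathcal T),
$$

*where $\nu_j$ is a random measure on $\{\|z\|_\infty\le C\}$ of mass at most $L_j$. Then $U(t)=\sum_j\{F_j(t)-\mathbb EF_j(t)\}$ satisfies*

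$$
\mathbb E\sup_{t\in\mathcal T}|U(t)-U(\beta)|\le Cb_M\Big\{\log(2p)\sum_j\mathbb EL_j^2\Big\}^{1/2}.
$$

The second lemma is deterministic. Define

$$
Q(x,t)=\mathbb E[\rho(X)K_h\{(X-x)'t\}],\qquad R(x,t)=\mathbb E[\rho(X)K_h\{(X-x)'t\}\{g(S)-g(s)\}],
$$

$$
H_t(v)=\int\frac{K_h(v-x't)}{Q(x,t)}P(dx),\qquad B(t)=\int\frac{R(x,t)}{Q(x,t)}P(dx),\qquad \Delta(t)=\mathbb E\Big[\Big\{\frac{\rho(X)}{w_t(X't)}-1\Big\}g(S)\Big].
$$

Thus $B(t)$ is the bias of the population version of (2.1) at index $t$, and $\Delta(t)$ is its counterpart without smoothing.

**Lemma 3.2.** *Suppose Assumptions 1–3 and 5 hold. For every $t\in\mathcal T$ at which $f_t$ and $w_tf_t$ have variation at most $C$, including $t=\beta$,*

$$
\mathbb E|H_t(X't)-1/w_t(X't)|\le Ch,\qquad |B(t)-\Delta(t)|\le Ch^2,\qquad|\Delta(t)|\le C\|t-\beta\|_1 .
$$

The $h^2$ bound includes the boundary of the support and needs no second derivatives. As in SZZ, let

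$$
\Psi(Z)=\frac{D\{Y-g(S)\}}{\pi_M^{\rm w}(X)w(S)}+g(S)-\theta_0,\qquad V_M=\mathbb E\Psi^2(Z).
$$

**Theorem 3.1.** *Suppose Assumptions 1–5 hold in the setting of Section 2, and put $\bar B=J^{-1}\sum_kB(\hat\beta_k)$.*

*(i) We have $V_M\asymp1/\pi_M^*$ and*

$$
\hat\theta-\theta_0=\frac1M\sum_{i=1}^M\Psi(Z_i)+\bar B+o_p(n^{-1/2}),\qquad (M/V_M)^{1/2}(\hat\theta-\theta_0-\bar B)\xrightarrow d\mathcal N(0,1). \tag{3.1}
$$

*(ii) If Assumption 6 also holds, $\bar B$ may be replaced by $J^{-1}\sum_k\Delta(\hat\beta_k)$. In that case (1.1) holds if the PS is correct, and it holds for any working PS if $b_M=o(n^{-1/2})$.*

By part (i), the linear expansion claimed by SZZ is valid under Assumptions 1–5 exactly when $\sqrt n\,\bar B\to0$ in probability. A correct outcome model does not ensure this.

## 4 | COUNTEREXAMPLES

In all three examples, $p=2$, $\beta=(1,0)'$, $\pi_M^*=M^{-1/2}$ and $K(u)=\frac{15}{16}(1-u^2)_+^2$. The variables $S\sim U[0,1]$, $\varepsilon\sim\mathcal N(0,1)$ and a uniform random sign $\sigma$ are independent. The working PS is the constant $\pi_M^*$, which is model (K1) in the simulations of SZZ. Its estimate, the labelled fraction, permits $r_M=n^{-1/2}\log n$. It cancels from (2.1), so we may treat it as exact.

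**Example 4.1 (the printed theorem fails).** Take

$$
X=(S,\sigma)',\qquad g(s)=s,\qquad \pi_M(X)=\pi_M^*(1+\sigma/2),\qquad h=n^{-1/3}.
$$

The true PS is logistic because $\sigma$ is binary. On $[0,1]$ we have $f=w=1$ and $\mathbb E(X\mid S=s)=(s,0)'$. With either index estimator below, all the hypotheses of SZZ's Theorem 3.1 hold, the tail condition following from $\mathbb E\Psi^4\le C(\pi_M^*)^{-3}$. Assumptions 1–6 hold too, since $f_t$ and $w_tf_t$ are bounded step functions with at most four jumps.

Since $\Delta$ is invariant under rescaling of $t$, consider $t=(1,\tau)'$ with $|\tau|<1/2$, and put $T=S+\tau\sigma$. On the event $|\tau|<T<1-|\tau|$, which has probability $1-2|\tau|$, we have $w_t(T)=1$. Off this event $T$ determines $\sigma$, so $\rho/w_t(T)=1$. Hence

$$
\Delta(t)=\mathbb E[\{\rho/w_t(T)-1\}(S-T)]=-\tfrac12\tau(1-2|\tau|). \tag{4.1}
$$

*(a) The rate fails.* Let $\hat\beta_k=(1,n^{-2/5})'$, so that $b_M=n^{-2/5}=o(h)$. Theorem 3.1 and (4.1) give $\sqrt n(\hat\theta-\theta_0)=-n^{1/10}/2+O_p(1)$. Both assertions in (1.1) are false.

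*(b) The variance fails for least squares.* Let $\hat\beta_k$ be the slopes from least squares, with an intercept, on the labelled training data. We may take $b_M=n^{-1/2}\log n$. Given $D=1$, the sign $\sigma$ is independent of $S$ and has mean $1/2$ and variance $3/4$. The normal equations therefore give

$$
\frac1J\sum_k\frac{\hat\beta_{k,2}}{\hat\beta_{k,1}}=\frac4{3n}\sum_{i=1}^MD_i(\sigma_i-\tfrac12)\varepsilon_i+o_p(n^{-1/2}).
$$

By Theorem 3.1 and (4.1),

$$
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^MD_i\{1-\tfrac23(\sigma_i-\tfrac12)\}\varepsilon_i+o_p(1)\xrightarrow d\mathcal N(0,\tfrac43).
$$

Since $\pi_M^*V_M\to1$, (1.1) predicts variance 1. The nominal 95% interval based on $V_M$ has limiting coverage of about 91%.

The next two examples have $\pi_M\equiv\pi_M^*$, so the PS is correct. They are verified in Section S.5.

**Example 4.2 (the link must be regular).** Take $X=(S,\sigma)'$, $\hat\beta_k=\beta$, $h=n^{-1/4}/\log n$ and $g(s)=s^\alpha$ with $1/2<\alpha<1$. The hypotheses of SZZ hold, but $\sqrt n(\hat\theta-\theta_0)\to+\infty$ in probability. The Lipschitz condition thus cannot be replaced by a Hölder condition of smaller exponent.

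**Example 4.3 (regularity at $\beta$ alone is not enough).** Take $h=n^{-1/3}$, $\lambda=1/\log n$ and

$$
X=\big(S,\ \sigma\cos\{S/(2h)\}\big)',\qquad g(s)=h\cos(s/h),\qquad\hat\beta_k=(1,\lambda h)'.
$$

Assumptions 1–5 hold, but $\sqrt n(\hat\theta-\theta_0)\to-\infty$ in probability. So Assumption 6 cannot be deleted from part (ii). Unlike the first two examples, this one lets the law of $(X,Y)$ vary with $M$.

*Remark 4.1.* Some lower bound on $C_0$ is also needed. Take $\pi_M\equiv\pi_M^*$, $\hat\beta_k=\beta$ and $nh=(\log n)/4$, which the rates of SZZ allow here. The largest spacing of $m$ uniform points is $\{1+o_p(1)\}(\log m)/m$. With probability tending to one, the labelled training indices therefore leave a gap of length $3h$. Since $Mh\to\infty$, a held-out index falls in its middle third, where (2.1) is $0/0$.

## 5 | CONCLUSION

Under Assumptions 1–5, the stochastic analysis of the estimator reduces to binomial counts, variance bounds and one Gaussian comparison. With Assumption 6 and a correct PS, the limit law stated by SZZ follows. With an incorrect PS, inference must in general account for $\Delta(\hat\beta_k)$. We have not treated the estimation of this term in high dimensions, or propensity scores that are not uniformly comparable to their mean.

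## SUPPORTING INFORMATION

### S.1 | Elementary kernel bounds

For $u\in[m,m+1)$, $m\in\mathbb Z$, let $\bar K(u)$ and $\tilde K(u)$ be the maxima of $K$ and of $K+|\dot K|$ over $[m-1,m+2]$. These step functions are bounded, and

$$
\int\{(1+|u|)\bar K+\tilde K+|u|\tilde K^2\}\,du<\infty. \tag{S.1}
$$

This is immediate for Gaussian or compactly supported kernels. In general, let $k_m$ and $d_m$ be the maxima of $K$ and $|\dot K|$ on $[m,m+1]$, and let $I_m=\int_m^{m+1}K$. Then (S.1) follows from three observations.

- Assumption 1 gives $d_m\le C\int_m^{m+1}(|\dot K|+\varphi)$, so $\sum d_m<\infty$.
- Integrating $2K\dot K$ gives $k_m^2\le I_m^2+2d_mI_m$. As $\sum m^2I_m<\infty$, Cauchy–Schwarz gives $\sum(1+|m|)k_m<\infty$.
- Minimising $0\le K(u)+v\dot K(u)+\|\varphi\|_\infty v^2/2$ over $v$ gives Glaeser's inequality $\dot K^2\le CK$, so $d_m^2\le Ck_m$.

Rescale $\bar K_h$ and $\tilde K_h$ like $K_h$. For $t\in\mathcal T$, the difference between $(X-x)'t$ and $S-s$ is at most $Cb_M=o(h)$. Hence, for $t,\tilde t\in\mathcal T$,

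$$
\begin{aligned}
K_h\{(X-x)'t\}&\le\bar K_h(S-s)\le\tilde K_h(S-s),\\
|K_h\{(X-x)'t\}-K_h\{(X-x)'\tilde t\}|&\le h^{-1}\tilde K_h(S-s)\,|(X-x)'(t-\tilde t)|.
\end{aligned}\tag{S.2}
$$

Choose $u_0>\kappa>0$ with $K\ge\kappa$ on $\pm[u_0-2\kappa,u_0+2\kappa]$. The length of $\mathcal S$ lies between two positive constants. Cut it into $O(1/h)$ *cells* with lengths in $[\kappa h/2,\kappa h]$. For each $s\in\mathcal S$, one of the intervals $s\pm h[u_0-\kappa,u_0+\kappa]$ lies in $\mathcal S$ and contains a cell. Thus

$$
\text{for every }x\text{ there is a cell such that }K_h\{(X-x)'t\}\ge\kappa/h\text{ whenever }S\text{ is in it and }t\in\mathcal T. \tag{S.3}
$$

By (S.1)–(S.3) and the Lipschitz property of $g$, uniformly in $x$ and $t\in\mathcal T$,

$$
Q(x,t)\ge c,\qquad|R(x,t)|\le Ch. \tag{S.4}
$$

### S.2 | Proof of Lemma 3.1

Let $\gamma_j$ be independent standard normal variables, independent of everything else. We use two standard inequalities.

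- *Symmetrisation.* Independent integrable random elements $A_j$ of a separable Banach space satisfy $\mathbb E\|\sum(A_j-\mathbb EA_j)\|\le6\,\mathbb E\|\sum\gamma_jA_j\|$ (Vershynin, 2018, Lemma 6.7.4, with Jensen's inequality).
- *Sudakov–Fernique.* If centred separable Gaussian processes satisfy $\mathbb E(G_t-G_{\tilde t})^2\le\mathbb E(G^*_t-G^*_{\tilde t})^2$ for all $t,\tilde t$, then $\mathbb E\sup G\le\mathbb E\sup G^*$ (Vershynin, 2018, Theorem 7.2.11).

By the first, it suffices to bound $\mathbb E\sup|G_t|$ for $G_t=\sum_j\gamma_j\{F_j(t)-F_j(\beta)\}$. This is at most $2\mathbb E\sup G_t$, because $G$ is symmetric and $G_\beta=0$. Conditionally on everything but the $\gamma_j$, Cauchy–Schwarz gives

$$
\mathbb E_\gamma(G_t-G_{\tilde t})^2\le(t-\tilde t)'\Sigma(t-\tilde t),\qquad\Sigma=\sum_jL_j\int zz'\,\nu_j(dz).
$$

The diagonal entries of $\Sigma$ are at most $C\sum_jL_j^2$. Comparison with $G_t^*=\zeta'(t-\beta)$, where $\zeta\sim\mathcal N(0,\Sigma)$, yields

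$$
\mathbb E_\gamma\sup_tG_t\le b_M\mathbb E_\zeta\|\zeta\|_\infty\le Cb_M\Big\{\log(2p)\sum_jL_j^2\Big\}^{1/2}.
$$

Take expectations and apply Jensen's inequality. ∎

### S.3 | Proof of Lemma 3.2

Put $T=X't$, $q=w_tf_t$ and $\psi=f_t/\max(K_h*q,c)$, with $c$ from (S.4). Since $(K_h*q)(x't)=Q(x,t)\ge c$, we have $\psi\cdot(K_h*q)=f_t$ almost everywhere, and $H_t=K_h*\psi$.

The functions $f_t$, $q$ and $\psi$ are bounded and have variation at most $C$. For $\chi\in\{q,\psi\}$ it follows that

$$
\|\chi(\cdot+y)-\chi\|_{L^1}\le C|y|,\qquad\|K_h*\chi-\chi\|_{L^1}\le Ch. \tag{S.5}
$$

The first claim follows because, where $f_t>0$,

$$
H_t-\frac1{w_t}=(K_h*\psi-\psi)+\frac{q-K_h*q}{w_t\,(K_h*q)} .
$$

Extend $g$ to a bounded Lipschitz function on $\mathbb R$. Then $|g(S)-g(T)|\le C\|t-\beta\|_1$. As $\mathbb E\{\rho/w_t(T)-1\mid T\}=0$, we may replace $g(S)$ by $g(S)-g(T)$ in $\Delta(t)$, which proves the third claim.

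By Fubini's theorem, $B(t)=\mathbb E[\{\rho H_t(T)-1\}g(S)]$. Therefore

$$
B(t)-\Delta(t)=\mathbb E\big[\rho\{H_t(T)-1/w_t(T)\}\{g(S)-g(T)\}\big]+\mathbb E\big[\{\rho H_t(T)-1\}g(T)\big].
$$

The first term is $O(hb_M)=O(h^2)$. The second equals $\iint K_h(v-u)\psi(u)q(v)\{g(v)-g(u)\}\,du\,dv$. Exchanging $u$ and $v$ and averaging turns it into

$$
\frac12\iint K_h(v-u)\{\psi(u)q(v)-\psi(v)q(u)\}\{g(v)-g(u)\}\,du\,dv. \tag{S.6}
$$

By (S.5) and the Lipschitz property, its absolute value is at most $C\int K_h(y)y^2\,dy\le Ch^2$. ∎

### S.4 | Proof of Theorem 3.1

Fix a fold $k$. Sums over $j$ and $l$ run over its $N\asymp M$ training observations. Let $\mathcal F$ be the $\sigma$-field generated by their pairs $(D_j,X_j)$. Define

$$
a_j=\frac{D_j}{N\pi_M^{\rm w}(X_j)},\qquad\hat a_j=\frac{D_j}{N\hat\pi_{kj}},\qquad K_j(x,t)=K_h\{(X_j-x)'t\},
$$

$$
\hat Q=\sum_j\hat a_jK_j,\qquad\hat R=\sum_j\hat a_jK_j\{g(S_j)-g(s)\},\qquad W_j(t)=\int\frac{\hat a_jK_j(x,t)}{\hat Q(x,t)}P(dx).
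$$

**Step 1: Reduction to a weighted sum.** The number of labelled training indices in a cell is binomial with mean of order $nh$. By Chernoff's bound, all these counts are within a factor of two of their means, except with probability at most $Ch^{-1}e^{-cnh}\le Cn^{1-cC_0}\to0$.

Let $\mathcal E\in\mathcal F$ be the event that this holds and that $|\hat a_j-a_j|\le Cha_j$ for all $j$. Then $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, (S.1)–(S.3) give, for all $x$ and $t\in\mathcal T$,

$$
\hat Q(x,t)\ge c,\qquad\frac1n\sum_lD_l\tilde K_h(S_l-s)\le C,\qquad0\le a_j,\ \hat a_j,\ W_j(t)\le\frac{CD_j}n. \tag{S.7}
$$

The middle bound holds because each step of $\tilde K_h(\cdot-s)$ meets a bounded number of cells.

Condition on the training sample, on the event $\mathcal E\cap\{\hat\beta_k\in\mathcal T\}$. The average of $\hat g_k(X_i)$ over $\mathcal I_k$ has mean $\sum_jW_j(\hat\beta_k)Y_j$. By Jensen's inequality, its variance is at most $CM^{-1}\sum_jW_j(\hat\beta_k)Y_j^2=O_p(M^{-1})=o_p(n^{-1})$. It remains to study, at $t=\hat\beta_k$, the identity

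$$
\sum_jW_j(t)Y_j-\theta_0=\int\frac{\hat R(x,t)}{\hat Q(x,t)}P(dx)+\sum_jW_j(t)\varepsilon_j. \tag{S.8}
$$

**Step 2: The integral.** Fix $x$, and let $\Gamma_j$ be either $1$ or $g(S_j)-g(s)$. The sum of the functions $F_j(t)=a_jK_j(x,t)\Gamma_j$ has mean $Q$ or $R$, respectively. By (S.2), Lemma 3.1 applies with $\nu_j$ a point mass at $X_j-x$ of size

$$
L_j=h^{-1}a_j\tilde K_h(S_j-s)|\Gamma_j| .
$$

Also $|F_j(\beta)|\le hL_j$, which bounds the variance of $U(\beta)$. Since $b_M\sqrt{\log(2p)}\le h$, we obtain $\mathbb E\sup_t|U(t)|\le C(h^2\sum_j\mathbb EL_j^2)^{1/2}$.

In the first case, $h^2\sum_j\mathbb EL_j^2\le C/(nh)$. In the second,

$$
h^2\sum_j\mathbb EL_j^2\le\frac Cn\int\tilde K^2(u)\min(hu^2,h^{-1})\,du=o(n^{-1})
$$

by dominated convergence, because the minimum is at most $|u|$.

On $\mathcal E$, replacing $a_j$ by $\hat a_j$ changes the sum by at most $Ch\sum_ja_j\bar K_h(S_j-s)|\Gamma_j|$. This bound has mean $O(h)$ in the first case and $O(h^2)$ in the second. All these estimates are uniform in $x$, so

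$$
\int\sup_t|\hat Q-Q|\,dP=O_p\{(nh)^{-1/2}+h\},\qquad\int\sup_t|\hat R-R|\,dP=o_p(n^{-1/2}). \tag{S.9}
$$

By (S.4) and (S.7), $|\hat R/\hat Q-R/Q|\le C|\hat R-R|+Ch|\hat Q-Q|$ on $\mathcal E$. The integral in (S.8) is therefore $B(t)+o_p(n^{-1/2})$, uniformly over $\mathcal T$.

**Step 3: Removing the estimated index from the noise.** Given $\mathcal F$, the functions $W_j$ are fixed. The $\varepsilon_j$ are conditionally independent and centred, because labels are missing at random. On $\mathcal E$, subtracting the two quotients and using (S.2) and (S.7) gives

$$
|W_j(t)-W_j(\tilde t)|\le\frac{CD_j}{nh}\int\tilde K_h(S_j-s)\Big\{|(X_j-x)'(t-\tilde t)|+\frac1n\sum_lD_l\tilde K_h(S_l-s)|(X_l-x)'(t-\tilde t)|\Big\}P(dx).
$$

The right side integrates $|z'(t-\tilde t)|$ against a measure on $\{\|z\|_\infty\le C\}$. Its mass is at most $CD_j/(nh)$, by (S.7) and $f\le C$. Apply Lemma 3.1 conditionally on $\mathcal F$, with $F_j=W_j\varepsilon_j$ and $L_j=CD_j|\varepsilon_j|/(nh)$. As $\sum_j\mathbb E(D_j\varepsilon_j^2)\le Cn$,

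$$
\mathbb E\Big[1_{\mathcal E}\sup_{t\in\mathcal T}\Big|\sum_j\{W_j(t)-W_j(\beta)\}\varepsilon_j\Big|\Big]\le\frac{Cb_M\sqrt{\log(2p)}}{h\sqrt n}=o(n^{-1/2}).
$$

**Step 4: The noise at the true index.** Put $e_j=W_j(\beta)-a_j/w(S_j)$. In $W_j(\beta)$, replace $\hat a_j$ by $a_j$ and then $\hat Q$ by $Q$. On $\mathcal E$, (S.7) gives

$$
\sum_j|e_j|\le Ch+C\int|\hat Q-Q|(x,\beta)\,P(dx)+\sum_ja_j|H_\beta(S_j)-1/w(S_j)|.
$$

This is $o_p(1)$ by (S.9) and the first bound of Lemma 3.2. Since $|e_j|\le CD_j/n$, we have $\sum_je_j^4=o_p(n^{-3})$. With $v_j^2=\mathbb E(\varepsilon_j^2\mid X_j)$,

$$
\operatorname{Var}\Big(\sum_je_j\varepsilon_j\Bigm|\mathcal F\Big)\le\Big(\sum_je_j^4\Big)^{1/2}\Big(\sum_jD_jv_j^4\Big)^{1/2}=o_p(n^{-3/2})\,O_p(n^{1/2})=o_p(n^{-1}).
$$

Combining Steps 1–4,

$$
\frac1{|\mathcal I_k|}\sum_{i\in\mathcal I_k}\hat g_k(X_i)-\theta_0=\frac1N\sum_{j\notin\mathcal I_k}\frac{D_j\varepsilon_j}{\pi_M^{\rm w}(X_j)w(S_j)}+B(\hat\beta_k)+o_p(n^{-1/2}).
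$$

**Step 5: The limit.** Average over the folds. Each observation lies in $J-1$ training samples, so its centred term receives the coefficient $M^{-1}\{1+O(M^{-1})\}$. Moreover, $M^{-1}\sum_i\{g(S_i)-\theta_0\}=O_p(M^{-1/2})=o_p(n^{-1/2})$. This proves the expansion in (3.1).

We have $\mathbb E\Psi=0$, and Assumption 2 gives $V_M\asymp1/\pi_M^*$ and $\mathbb E\Psi^4\le C(\pi_M^*)^{-3}$. Hence $\mathbb E\Psi^4/(MV_M^2)\le C/n\to0$, and Lyapunov's theorem completes part (i).

Under Assumption 6, Lemma 3.2 gives $\sup_{\mathcal T}|B-\Delta|\le Ch^2=o(n^{-1/2})$ and $\sup_{\mathcal T}|\Delta|\le Cb_M$. If $\rho\equiv1$, then $\Delta\equiv0$. This proves part (ii). ∎

### S.5 | Verification of Examples 4.2 and 4.3

*Example 4.2.* The proof of (3.1) uses the Lipschitz property only in Step 2, including the bound on $R$ quoted there. Here the weights are exact and $K$ has compact support. Thus $|g(S_j)-g(s)|\le Ch^\alpha$ for every contributing observation, and $|R|\le Ch^\alpha$. The error in Step 2 becomes $O_p\{h^\alpha(nh)^{-1/2}\}=o_p(n^{-1/2})$, so (3.1) still holds.

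The bias $B(\beta)$ equals (S.6), with $q=1$ and $\psi=1/(K_h*f)$ on $[0,1]$ and both zero elsewhere. The integrand vanishes unless $u$ and $v$ are within $2h$ of the same endpoint. The right endpoint contributes $O(h^2)$. With $F$ the distribution function of $K$, the left endpoint contributes

$$
\frac{h^{1+\alpha}}2\int_0^\infty\!\!\int_0^\infty K(v-u)\Big\{\frac1{F(u)}-\frac1{F(v)}\Big\}(v^\alpha-u^\alpha)\,du\,dv .
$$

This integrand is nonnegative and compactly supported, and it is positive for distinct $u,v\in(0,1)$. Hence $\sqrt n\,B(\beta)\asymp\sqrt n\,h^{1+\alpha}\to\infty$.

*Example 4.3.* Let $t=(1,\lambda h)'$, $T=X't$ and $\chi(y)=\cos(y/2)$. Then $T/h$ is the image of $S/h$ under $y\mapsto y+\sigma\lambda\chi(y)$. The inverse of this map has derivative

$$
1-\sigma\lambda\frac{d\chi}{dy}+\frac{\lambda^2}2\frac{d^2(\chi^2)}{dy^2}+O(\lambda^3),
$$

uniformly in its argument. Averaging over $\sigma$ gives $f_t(v)=1-\frac14\lambda^2\cos(v/h)+O(\lambda^3)$ on $[h,1-h]$.

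Convolution with $K_h$ multiplies $\cos(v/h)$ by $\mu=\int K(u)\cos u\,du\in(0,1)$. Since $H_t=K_h*\{f_t/(K_h*f_t)\}$,

$$
H_t(v)=1-\tfrac14\mu(1-\mu)\lambda^2\cos(v/h)+O(\lambda^3)\qquad\text{on }[3h,1-3h],
$$

and $H_t$ is bounded elsewhere. Using $\cos(T/h)=\cos(S/h)+O(\lambda)$, we find

$$
B(t)=\mathbb E[\{H_t(T)-1\}g(S)]=-\tfrac18\mu(1-\mu)\lambda^2h+O(\lambda^3h+h^2).
$$

As $\sqrt n\,\lambda^2h=n^{1/6}/\log^2n\to\infty$, the claim follows from Theorem 3.1(i). ∎
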